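# Composition of Quantum Differential Privacy on Entangled Databases: A Threshold in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The composition theorems of Zhou and Ying assume that the mechanisms receive unentangled inputs. This paper determines, up to a constant factor, the dimension below which that assumption can be dropped at no asymptotic cost. Consider $k$ mechanisms, each $\varepsilon$-differentially private for all pairs of inputs, acting on separate $D$-dimensional registers of an arbitrary entangled database. The adversary may choose the mechanisms by adaptive classical queries and keep a quantum memory. When $D\varepsilon^2$ is below an absolute constant and $k\varepsilon^2$ and the target privacy parameter are bounded, we prove that the optimal classical composition bound holds with an additive error $O(\sqrt D\,\varepsilon)$ in $\delta$. Conversely, we construct mechanisms with $D=O(\varepsilon^{-2})$ for which entangled databases exceed the classical bound by a constant. The upper bound extends to $(\varepsilon,\delta)$-private mechanisms with small $\delta$, and to non-adaptive $\varepsilon$-private mechanisms with $D$-dimensional outputs and inputs of any size.**

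## I. Introduction

A composition theorem bounds the privacy loss of several mechanisms used together. Classically, the loss of $k$ mechanisms with parameter $\varepsilon$ grows like $\sqrt k\,\varepsilon$ [2], and the exact worst case is known [3].

Zhou and Ying [1] introduced differential privacy for quantum operations and gave composition theorems for it. Their Theorems 4 and 5 concern independent inputs. Their advanced composition theorem, Theorem 6, also requires each output to be measured before the next query. Later work has treated joint measurements of the outputs for product inputs [5], [6], [7].

The registers of a quantum database, however, may be entangled. For arbitrary pairs of entangled inputs, the closest result is due to Bhalerao, Nuradha and Leditzky [8]. It applies when $\varepsilon<\ln\frac{D}{D-1}$, where $D$ is the input dimension. This forces $D=O(1/\varepsilon)$ and makes every mechanism entanglement breaking. The resulting privacy parameter is linear in $k$, about $3k\varepsilon$ for qubits. It is natural to ask whether the classical square-root law, with its exact constant, holds on entangled databases, and up to what dimension.

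*Contributions of the paper:* We show that the threshold is $D\asymp\varepsilon^{-2}$. Privacy is required for all pairs of inputs, and the main regime is $\varepsilon\to0$ with $k\varepsilon^2$ converging to a positive constant.

1. If $D\varepsilon^2$ is small, every database can be replaced by a separable one while changing the adversary's view only slightly (Theorem 1). This range includes mechanisms that are not entanglement breaking.
2. Consequently, the optimal classical bound holds on entangled databases up to an explicit additive term, which vanishes in the main regime if $D\varepsilon^2\to0$ (Theorem 2 and Corollary 1). The adversary may ask adaptive classical queries and postpone measurements.
3. There are mechanisms with input dimension $O(\varepsilon^{-2})$ for which the classical bound fails by a constant (Theorem 3).

Our additive term is polynomially rather than exponentially small. Proposition 2 shows that some polynomial term is unavoidable when $1/D\ll\varepsilon\ll1/\sqrt D$.

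*Organisation of the paper:* Section II fixes the model. Section III proves the composition theorems, and Section IV states the lower bounds. The longer proofs are collected in Section V. Related work and open questions are discussed in Section VI.

## II. Basic Definitions

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. A bar over a matrix or a quantum operation denotes complex conjugation.

### A. Quantum Differential Privacy

**Definition 1.** The *privacy profile* of a quantum operation $\mathcal M$ is
$$\delta_{\mathcal M}(t)=\max_{\beta,\beta'}\ \max_{0\le M\le I}\big(\operatorname{Tr}[M\mathcal M(\beta)]-e^t\operatorname{Tr}[M\mathcal M(\beta')]\big),\qquad t\ge0,$$
where $\beta,\beta'$ range over all input states. We call $\mathcal M$ *$(\varepsilon,\delta)$-private* if $\delta_{\mathcal M}(\varepsilon)\le\delta$, and *$\varepsilon$-private* if $\delta_{\mathcal M}(\varepsilon)=0$.

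Definition 2 of [1] compares only inputs at trace distance at most $d$, so ours is the case $d=1$, also called local privacy. Other values of $d$ amount to a change of parameters.

**Proposition 1.** *An operation is $(\varepsilon,\delta)$-differentially private at distance $d$ if and only if it is $\big(\ln(1+(e^\varepsilon-1)/d),\,\delta/d\big)$-private.*

*Proof.* Let $a\ge b$ be the extreme eigenvalues of $E=\mathcal M^*(M)$. At distance at most $d$,
$$\operatorname{Tr}E\beta-e^\varepsilon\operatorname{Tr}E\beta'\le d(a-b)-(e^\varepsilon-1)b.$$
Equality holds when $\beta'$ is a bottom eigenstate and $\beta$ is obtained by moving weight $d$ to a top eigenstate. Divide by $d$ and compare with the case $d=1$. □

Thus our results translate to any $d$, with the distance measured on the whole database.

### B. Protocols

A *database* is an arbitrary state $\rho$ of registers $A_1,\dots,A_k$. The adversary starts with a quantum memory independent of $\rho$. Round $j=1,\dots,k$ runs as follows.

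1. The adversary applies an instrument $\{\mathcal I_w\}$ to its memory and obtains a classical query $w$ from a finite set. The instrument may depend on $j$.
2. The curator applies a mechanism $\mathcal M_{j,w}$ to $A_j$.
3. The adversary adds $w$ and the output to its memory.

Let $\mathcal V_j$ be the operation mapping a state of $A_1\cdots A_j$ to the memory after round $j$. The *view* is $\mathcal V=\mathcal V_k$. Non-adaptive composition is the special case $\mathcal V=\mathcal M_1\otimes\cdots\otimes\mathcal M_k$.

**Definition 2.** An *$(\varepsilon,\delta,D)$-protocol* is a protocol in which every round $j$ satisfies one of the following.

- (a) $\dim A_j\le D$, and every $\mathcal M_{j,w}$ is $(\varepsilon,\delta)$-private.
- (b) $\mathcal M_{j,w}$ does not depend on $w$, is $\varepsilon$-private, and has output dimension at most $D$.

Case (b) allows arbitrarily large registers. With $D=2$, it covers the mechanisms of [1] that have qubit outputs.

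### C. The Classical Bound

Randomised response reports a bit correctly with probability $e^\varepsilon/(1+e^\varepsilon)$. The profile of $k$ independent uses is
$$\delta^{\rm cl}_{k,\varepsilon}(t)=(1+e^\varepsilon)^{-k}\sum_{i=0}^k\binom ki\big(e^{(k-i)\varepsilon}-e^{t+i\varepsilon}\big)_+ .$$
This is the optimal classical composition bound [3]. If $\varepsilon\to0$ and $k\varepsilon^2\to\mu^2>0$, it converges to the Gaussian profile [4]
$$g_\mu(t)=F(\mu/2-t/\mu)-e^tF(-\mu/2-t/\mu),$$
where $F$ is the standard normal distribution function. For each $t$, this is strictly increasing in $\mu$.

### D. A Weighted Norm

For $S\ge0$ and Hermitian $X,Y$ supported on the support of $S$, put
$$\langle X,Y\rangle_S=\operatorname{Tr}[S^{-1/2}XS^{-1/2}Y],$$
with associated norm $\|\cdot\|_S$. This inner product is multiplicative on tensor products and additive on direct sums, and $\langle S,X\rangle_S=\operatorname{Tr}X$.

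Every quantum operation $\Lambda$ satisfies $\|\Lambda(X)\|_{\Lambda(S)}\le\|X\|_S$ [12], [13]. For an instrument this reads
$$\sum_w\|\mathcal I_w(X)\|_{\mathcal I_w(S)}^2\le\|X\|_S^2. \tag{1}$$
For Hermitian $H$ we have $\operatorname{Tr}HX=\langle S^{1/2}HS^{1/2},X\rangle_S$. Two uses of the Cauchy–Schwarz inequality then give
$$|\operatorname{Tr}HX|\le\|X\|_S\,(\operatorname{Tr}SH^2)^{1/2}. \tag{2}$$

## III. Composition Theorems

For $\varepsilon>0$, define
$$\chi^2=(e^\varepsilon-1)^2+3\sqrt{(e^\varepsilon-1)D\delta}+4D\delta,$$
$$\kappa=(D+1)\chi^2,\qquad \xi^2=4\kappa\big((1+2\chi^2)^k-1\big).$$
If $\varepsilon\le1$ and $D\delta=O(\varepsilon^3)$, then $\chi=O(\varepsilon)$. If also $k\varepsilon^2=O(1)$, then $\xi^2=O(kD\varepsilon^4)$.

Let $\pi$ be the maximally mixed database, and put $S=\mathcal V(\pi)$.

### A. Replacing a Database by a Separable One

**Theorem 1.** *Consider an $(\varepsilon,\delta,D)$-protocol with $\kappa\le1/4$. For every database $\rho$ there is a mixture $\rho^{\rm sep}$ of product states on $A_1,\dots,A_k$, independent of the adversary, such that*
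$$\|\mathcal V(\rho)-\mathcal V(\rho^{\rm sep})\|_1\le\|\mathcal V(\rho)-\mathcal V(\rho^{\rm sep})\|_S\le\xi .$$

The proof uses two lemmas about a single round, proved in Subsections V-A and V-B. Fix $j$ and write
$$\sigma_w=\mathcal M_{j,w}(I/\dim A_j),\qquad \Phi_w(X)=\mathcal M_{j,w}(X)-\operatorname{Tr}(X)\,\sigma_w .$$
Both lemmas assume the hypotheses of Theorem 1.

**Lemma 1.** *Every state $\beta$ satisfies $\|\Phi_w(\beta)\|_{\sigma_w}\le\chi$.*

**Lemma 2.** *There is a measurement of $A_j$, independent of $w$, with the following property. For each $w$ there is a function $y_w$ of the outcome, whose values are traceless Hermitian operators on the support of $\sigma_w$, such that on every state $\beta$,*
$$\mathbb E\,y_w=\Phi_w(\beta),\qquad \mathbb E\,\langle v,y_w\rangle_{\sigma_w}^2\le\kappa\|v\|_{\sigma_w}^2\quad\text{for all Hermitian }v .$$

The estimator $y_w$ need not be small in norm. What matters is that its variance is small in each direction.

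*Proof of Theorem 1.* Imagine measuring $A_k,A_{k-1},\dots,A_1$, in this order, with the measurements of Lemma 2. Let $\mathbb E_j$ denote expectation conditioned on the outcomes for $A_{j+1},\dots,A_k$. Let $\rho_j$ be the corresponding conditional state of $A_1\cdots A_j$, and let $\beta_j$ be its marginal on $A_j$. Thus $\rho_k=\rho$. Define
$$\rho^{\rm sep}_j=\mathbb E_j[\beta_1\otimes\cdots\otimes\beta_j],\qquad \rho^{\rm sep}=\rho_k^{\rm sep}.$$
We follow the memory and its error,
$$W_j=\mathcal V_j(\rho_j),\qquad e_j=\mathcal V_j(\rho_j-\rho_j^{\rm sep}).$$

Let $S_j$ be the memory after round $j$ on the database $\pi$, so that $S_j=\bigoplus_w\mathcal I_w(S_{j-1})\otimes\sigma_w$. Every state is bounded by a multiple of the maximally mixed state, so $W_j$ and $e_j$ are supported on the support of $S_j$. In this proof, unlabelled norms are weighted by the appropriate $S_j$, or by its blocks and factors.

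We first describe one round. We have
$$(\mathrm{id}\otimes\mathcal M_{j,w})(\rho_j)=\mathbb E_j[\rho_{j-1}\otimes(\sigma_w+y_w)].$$
Indeed, both sides are linear in $\rho_j$, and they agree on product states by Lemma 2. Put
$$W=\mathbb E_jW_{j-1},\qquad \nu=\mathbb E_j\|W_{j-1}-W\|^2,$$
$$c_w=\mathbb E_j[\mathcal I_w(W_{j-1}-W)\otimes y_w],$$
and define the affine map
$$\Psi(X)=\bigoplus_w\big(\mathcal I_w(X)\otimes\mathcal M_{j,w}(\beta_j)+c_w\big).$$
Since $\mathbb E_jy_w=\Phi_w(\beta_j)$ and $\rho_j^{\rm sep}=\mathbb E_j[\rho^{\rm sep}_{j-1}]\otimes\beta_j$, we obtain
$$W_j=\Psi(W),\qquad e_j=\Psi(\mathbb E_je_{j-1}). \tag{3}$$

Next we bound $\Psi$. For a real random variable $z$, Lemma 2 and Cauchy–Schwarz give $\|\mathbb E_j[z\,y_w]\|^2\le\kappa\,\mathbb E_jz^2$. Apply this to each coordinate of $\mathcal I_w(W_{j-1}-W)$ in an orthonormal basis. Summing and using (1) gives
$$\sum_w\|c_w\|^2\le\kappa\nu .$$
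The operators $\Phi_w(\beta_j)$ and $y_w$ are traceless, hence orthogonal to $\sigma_w$. By Lemma 1 and (1),
$$\begin{aligned}\|\Psi(X)\|^2&=\sum_w\|\mathcal I_w(X)\|^2+\sum_w\|\mathcal I_w(X)\otimes\Phi_w(\beta_j)+c_w\|^2\\&\le(1+2\chi^2)\|X\|^2+2\kappa\nu .\end{aligned} \tag{4}$$

Now $\|W\|^2=\mathbb E_j\|W_{j-1}\|^2-\nu$ and $2\kappa\le1/2$. Hence (3), (4) and convexity yield
$$\begin{aligned}\|W_j\|^2&\le(1+2\chi^2)\,\mathbb E_j\|W_{j-1}\|^2-\nu/2,\\ \|e_j\|^2&\le(1+2\chi^2)\,\mathbb E_j\|e_{j-1}\|^2+2\kappa\nu .\end{aligned}$$
The variance $\nu$ cancels in the quantity
$$P_j=\mathbb E\big[\|e_j\|^2+4\kappa\|W_j\|^2\big],$$
which therefore satisfies $P_j\le(1+2\chi^2)P_{j-1}$.

Initially $e_0=0$ and $W_0=S_0$, so $P_0=4\kappa$. At the end, $e_k$ and $W_k$ are deterministic, and $\|W_k\|\ge\operatorname{Tr}W_k=1$. This proves $\|e_k\|^2\le\xi^2$. The trace-norm bound follows from (2) with $-I\le H\le I$. □

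### B. Optimal Composition up to an Additive Term

**Theorem 2.** *Consider an $(\varepsilon,\delta,D)$-protocol with $\kappa\le1/4$. For $t\ge0$, put*
$$\delta_0=\delta^{\rm cl}_{k,\varepsilon}(t)+(1+e^t)\frac{2k\delta}{e^\varepsilon-1}.$$
*Then, over all pairs of databases, entangled or not,*
$$\delta_{\mathcal V}(t)\le\delta_0+\tfrac12(1+e^t)\,\xi. \tag{5}$$
*Moreover, for every $\eta>0$,*
$$\delta_{\mathcal V}(t+\eta)\le e^\eta\delta_0+\frac{(1+e^{t+\eta})^2}{4(e^\eta-1)}\,\xi^2 . \tag{6}$$

*Proof.* We first show that product databases satisfy the privacy inequality with parameters $(t,\delta_0)$. This step is the familiar reduction to randomised response [3], [16].

Fix two product databases. For a given round and query, let $\omega,\omega'$ be the two outputs. Suppose first that $\delta=0$. Then
$$\omega_0=\frac{e^\varepsilon\omega-\omega'}{e^\varepsilon-1},\qquad\omega_1=\frac{e^\varepsilon\omega'-\omega}{e^\varepsilon-1}$$
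are states. With $p=e^\varepsilon/(1+e^\varepsilon)$, we have $\omega=p\omega_0+(1-p)\omega_1$ and $\omega'=(1-p)\omega_0+p\omega_1$. The weights do not depend on the query. So the two views arise by the same processing of $k$ randomised responses, and the bound $\delta^{\rm cl}_{k,\varepsilon}(t)$ applies.

If $\delta>0$, let $\Delta=(\omega-e^\varepsilon\omega')_++(\omega'-e^\varepsilon\omega)_+$, which has trace at most $2\delta$. Add $\Delta/(e^\varepsilon-1)$ to both outputs and normalise. Each new output is at most $e^\varepsilon$ times the other, and each has moved by at most $2\delta/(e^\varepsilon-1)$ in trace distance. Doing this round by round moves each view by at most $2k\delta/(e^\varepsilon-1)$. This gives $\delta_0$. By averaging, the same inequality holds for any two mixtures of product states.

Now take arbitrary $\rho,\rho'$ and an effect $M$. Let $a,b$ be the probabilities of $M$ on $\mathcal V(\rho)$ and $\mathcal V(\rho')$. Let $a_0,b_0$ be its probabilities for the separable replacements. Then
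$$a_0\le u:=e^tb_0+\delta_0 .$$
Theorem 1 gives $|a-a_0|,|b-b_0|\le\xi/2$, which proves (5).

Since $\pi$ is a product state, we also have $\operatorname{Tr}MS\le u$. By (2), $|a-a_0|,|b-b_0|\le\xi\sqrt u$. Therefore
$$a-e^{t+\eta}b\le e^\eta\delta_0-(e^\eta-1)u+(1+e^{t+\eta})\,\xi\sqrt u .$$
Maximising over $u\ge0$ proves (6). □

For example, let $\delta=0$ and take $t=\sqrt{2k\ln(1/\delta')}\,\varepsilon+k\varepsilon(e^\varepsilon-1)$, the parameter in Theorem 6 of [1]. Then $\delta_0\le\delta'$ by [2]. If $t$ is bounded and $\eta\le1$, inequality (6) shows that the view is
$$\big(t+\eta,\ e^\eta\delta'+O(kD\varepsilon^4/\eta)\big)\text{-private}.$$

**Corollary 1.** *Consider $(\varepsilon,\delta,D)$-protocols with $\varepsilon\to0$ and $k\varepsilon^2\to\mu^2\in(0,\infty)$. If $D\varepsilon^2\to0$ and $D\delta=o(\varepsilon^3)$, then for every $t\ge0$,*
$$\limsup\delta_{\mathcal V}(t)\le g_\mu(t).$$
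*Randomised response attains this limit.*

*Proof.* Here $\chi/\varepsilon\to1$, so $\kappa\to0$ and $\xi\to0$. Also $k\delta/\varepsilon\to0$. Apply (5). □

## IV. Sharpness of the Dimension Threshold

The condition $D\varepsilon^2\to0$ in Corollary 1 cannot be weakened to $D\varepsilon^2=O(1)$, even without adaptivity.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. For all sufficiently small $\varepsilon$, there are two $\varepsilon$-private mechanisms with input dimension at most $C_0\varepsilon^{-2}$ such that, if $\mathcal V$ applies them alternately to $k$ registers and $k\varepsilon^2\to\mu^2\in(0,\infty)$ as $\varepsilon\to0$, then*
$$\liminf\delta_{\mathcal V}(t)\ge g_{(1+c_0)\mu}(t)>g_\mu(t)\qquad\text{for every }t\ge0 .$$

Randomised response already uses the whole privacy budget, but on its unlikely outcome there is room to increase probabilities. We attach to that outcome a channel whose outputs can rise above the maximally mixed state by a relative amount of order $\varepsilon$, but fall below it by much less. This costs almost no privacy for one register. On two entangled registers, it carries a further signal of order $\varepsilon$. The proof is in Subsection V-D.

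The same construction shows that an additive term is needed in Theorem 2.

**Proposition 2.** *There are constants $C_1,c_1>0$ and infinitely many $D$ with the following property. For every $\varepsilon\in[C_1/D,\ c_1/\sqrt D]$, there are two $\varepsilon$-private mechanisms with input dimension $D$ whose tensor product $\mathcal V$ satisfies*
$$\delta_{\mathcal V}(t)\ge c_1\varepsilon^2/D^2\qquad\text{for all }0\le t\le c_1D\varepsilon^2 .$$

For comparison, $\delta^{\rm cl}_{2,\varepsilon}(t)=0$ for all $t\ge2\varepsilon$. The proof is in Subsection V-E.

## V. Technical Proofs

### A. Proof of Lemma 1

We omit $w$ and work on the support of $\sigma$. Write
$$n=\dim A_j,\quad \varepsilon_1=e^\varepsilon-1,\quad X=\Phi(\beta),\quad Z=\sigma^{-1/2}X\sigma^{-1/2}.$$
Note that $\kappa\le1/4$ implies $\varepsilon_1\le1$.

Since $0\le\beta\le I$, we have $-I\le Z\le(n-1)I$. Also $\operatorname{Tr}\sigma Z=0$. Taking the expectation of $(Z+I)((n-1)I-Z)\ge0$ in $\sigma$ gives $\operatorname{Tr}\sigma Z^2\le n$.

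Privacy in both directions gives $\pm X\le\varepsilon_1\sigma+\Delta$ for some $\Delta\ge0$ with $\operatorname{Tr}\Delta\le2\delta$. Hence $\|X\|_1\le\varepsilon_1+2\delta$. Moreover $X=RJR^*$, where $\|J\|\le1$ and $R$ is the block row $(\sqrt{\varepsilon_1}\,\sigma^{1/2},\ \Delta^{1/2})$. Bounding the four blocks of $R^*ZR$ separately,
$$\begin{aligned}\|X\|_\sigma^2=\operatorname{Tr}XZ&\le\|R^*ZR\|_1\\&\le\varepsilon_1\|X\|_1+2\sqrt{\varepsilon_1}\,\|\sigma^{1/2}Z\|_2\|\Delta^{1/2}\|_2+\|Z\|\operatorname{Tr}\Delta\\&\le\varepsilon_1^2+2\varepsilon_1\delta+2\sqrt{2\varepsilon_1n\delta}+2n\delta .\end{aligned}$$
In case (a), $n\le D$, so this is at most $\chi^2$. In case (b), the calculation applies with $\delta=0$, and $n$ plays no role. □

### B. Proof of Lemma 2

*Case (a).* Let $n=\dim A_j$. Use the POVM $n|x\rangle\langle x|\,dx$, where $dx$ is the uniform probability measure on unit vectors, and put
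$$y_w=(n+1)\,\Phi_w(|x\rangle\langle x|).$$
On the state $\beta$, the mean of $(n+1)|x\rangle\langle x|$ is $\beta+I$. Since $\Phi_w(I)=0$, the estimator is unbiased.

Given $v$, define a Hermitian $H$ by $\operatorname{Tr}HX=\langle v,\Phi_w(X)\rangle_{\sigma_w}$. Then $\operatorname{Tr}H=0$, and Lemma 1 gives $\|H\|\le\chi\|v\|_{\sigma_w}$. The third-moment formula for $dx$, used as in [15], yields
$$\mathbb E\langle v,y_w\rangle_{\sigma_w}^2=\frac{n+1}{n+2}\big(\operatorname{Tr}H^2+2\operatorname{Tr}\beta H^2\big)\le(n+1)\|H\|^2\le\kappa\|v\|_{\sigma_w}^2 .$$

*Case (b).* Omit $w$, and let $m\le D$ be the rank of $\sigma$. Take a uniform unit vector $z$ in its support and put $h=\sigma^{1/4}z$. The second-moment formula gives
$$\mathbb E\langle hh^*,X\rangle_\sigma^2\ge\frac{\|X\|_\sigma^2}{m(m+1)},\qquad \mathbb E|h|^4=\frac{(\operatorname{Tr}\sigma^{1/2})^2+1}{m(m+1)}\le\frac1m .$$
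Let $g=h/|h|$, with its law reweighted by $|h|^4/\mathbb E|h|^4$. Then the self-adjoint map
$$\mathcal L(X)=\mathbb E\big[\langle gg^*,X\rangle_\sigma\,gg^*\big]$$
satisfies $\mathcal L\ge1/(m+1)$.

By $\varepsilon$-privacy, $|\langle gg^*,\Phi(\beta)\rangle_\sigma|\le e^\varepsilon-1\le\chi$ for every state $\beta$. We may therefore draw $g$ and then output $s\in\{\pm1\}$ with probability
$$\tfrac12\big(1+s\langle gg^*,\Phi(\beta)\rangle_\sigma/\chi\big).$$
These probabilities are nonnegative and affine in $\beta$, so they define a POVM on $A_j$.

Put $y=\chi s\,\mathcal L^{-1}(gg^*)$. Then $\mathbb Ey=\Phi(\beta)$, and
$$\mathbb E\langle v,y\rangle_\sigma^2=\chi^2\langle v,\mathcal L^{-1}v\rangle_\sigma\le\kappa\|v\|_\sigma^2 .$$
Projecting $y$ orthogonally onto the traceless operators preserves both properties. □

### C. A Channel with One-Sided Fluctuations

Let $K\ge6$ be an integer, and put $L=K\ln K$ and $n=Km^2$.

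**Lemma 3.** *There is an absolute constant $C\ge1$ such that, for each $K$ and all sufficiently large $m$, some isometry $V:\mathbb C^n\to\mathbb C^m\otimes\mathbb C^{m^2}$ has the following property. The map $\Theta(A)=V^*(A\otimes I)V$ satisfies*
$$\Theta(A)\le\frac Cm\big(\sqrt L\,\|A\|_2+L\,\lambda_{\max}(A)\big)I \tag{7}$$
*for every traceless Hermitian $A$.*

*Proof.* Let $\Gamma$ be an $m^3\times n$ matrix of independent complex Gaussians of variance $m^{-2}$. For a unit vector $\psi$ and a traceless Hermitian $A$ with $\|A\|_2=1$, put
$$f(\psi,A)=\langle\Gamma\psi|A\otimes I|\Gamma\psi\rangle .$$
If $A$ has eigenvalues $\alpha_a$, this is distributed as $m^{-2}\sum_a\sum_{i\le m^2}\alpha_a(\zeta_{ai}-1)$, with independent exponential variables $\zeta_{ai}$ of mean one.

For $z\le1/2$ we have $-z-\ln(1-z)\le z^2$. Hence, whenever $0<\theta\le1/(2\lambda_{\max}(A))$,
$$\Pr[f\ge\theta+x/\theta]\le e^{-xm^2}.$$
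Take $x=7L$ and $\theta=\min\{\sqrt x,\ 1/(2\lambda_{\max}(A))\}$. Then $f\le2\sqrt x+2x\lambda_{\max}(A)$, except with probability $e^{-7Lm^2}$.

Choose $1/K$-nets of the two unit spheres. They give at most $(3K)^{3Km^2}\le e^{6Lm^2}$ pairs, so with probability tending to one the bound holds for all these pairs.

Let $f_*=\max|f|$, which equals $\max f$ by symmetry in $A$. Passing to the nets changes $f$ by at most $3f_*/K$. Thus $f_*\le2\sqrt x+2x+f_*/2$, and so $f_*\le8x$. For all $\psi$ and $A$, it follows that
$$f(\psi,A)\le2\sqrt x+2x\lambda_{\max}(A)+26x/K=O\big(\sqrt L+L\lambda_{\max}(A)\big).$$

Finally, $n/m^3\to0$. The standard bound on the least singular value [21] gives $\Gamma^*\Gamma\ge(m/2)I$ with probability tending to one. Take $V=\Gamma(\Gamma^*\Gamma)^{-1/2}$. □

Let $m$ be a power of two. Let $u=sc$, where $s$ is a uniform diagonal sign matrix and $c$ is an independent uniform Clifford unitary. Recording $(s,c)$ in a classical label $|u\rangle$, define
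$$\mathcal N(\beta)=\mathbb E_u\ |u\rangle\langle u|\otimes\frac mn\,\Theta\big(u\,\Theta^*(\beta)\,u^*\big).$$
This map is completely positive. It preserves the trace because $\mathbb E_u\,uXu^*=\operatorname{Tr}(X)I/m$.

Let $\sigma_0$ be the maximally mixed output state. Then
$$\mathcal N(\beta)=\sigma_0(I+Z_\beta),\qquad Z_\beta=\bigoplus_u\Theta(uX_\beta u^*),\qquad X_\beta=m\Theta^*(\beta)-I .$$
By (7),
$$\|X_\beta\|_2^2=m\operatorname{Tr}\beta\Theta(X_\beta)\le2CL\|X_\beta\|_2,$$
so $\|X_\beta\|_2\le2CL$. Positivity of $\Theta^*(\beta)$ gives $\lambda_{\max}(-X_\beta)\le1$. Applying (7) to $\pm uX_\beta u^*$, we obtain
$$-\frac h{\sqrt L}\,I\le Z_\beta\le hI,\qquad h:=\frac{4C^2L^2}m . \tag{8}$$

We now consider two registers. Write $\langle\cdot\rangle$ for the normalised trace. Let $P_1,\dots,P_r$, with $r=m^2-1$, be the non-identity Hermitian Pauli matrices, and put
$$B_\alpha=\bigoplus_u\Theta(uP_\alpha u^*),\qquad Q_{\alpha\alpha'}=\langle\Theta(P_\alpha)\Theta(P_{\alpha'})\rangle,\qquad\lambda=\frac{\operatorname{Tr}Q}r .$$
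Then $Z_\beta=\sum_\alpha\operatorname{Tr}[\beta\Theta(P_\alpha)]B_\alpha$. Averaging over the Clifford group gives
$$\langle B_\alpha\rangle=0,\qquad\langle B_\alpha B_{\alpha'}\rangle=\lambda\,\mathbf 1[\alpha=\alpha'].$$

For a real unit vector $v$, inequality (7) gives $\|\Theta(\sum_\alpha v_\alpha P_\alpha)\|\le2CL/\sqrt m$. Hence $0\le Q\le hI$.

For a lower bound, write $V=\sum_a|a\rangle\otimes V_a$. The matrix $\sum_aV_aV_a^*$ has size $m^2$ and trace $n$. Since $I\otimes I+\sum_\alpha P_\alpha\otimes P_\alpha$ is $m$ times the swap,
$$1+r\lambda=\frac mn\operatorname{Tr}\Big(\sum_aV_aV_a^*\Big)^2\ge Km .$$
Consequently,
$$\lambda\sqrt r\ge K-1,\qquad\lambda^2\sqrt r\ge\frac{K^2}{2m}. \tag{9}$$

Let $\phi_n$ be the standard maximally entangled state, and put $Z_0=Z_{I/n}$. Then $(\mathcal N\otimes\overline{\mathcal N})(\phi_n)=\sigma_0^{\otimes2}(I+Z)$, where
$$Z=Z_0\otimes I+I\otimes\overline{Z_0}+\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}B_\alpha\otimes\overline{B_{\alpha'}} . \tag{10}$$
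The signal will be detected by the observable
$$T=\frac1{\lambda\sqrt r}\sum_\alpha B_\alpha\otimes\overline{B_\alpha}.$$

**Lemma 4.** *For fixed $K$ and $m\to\infty$,*
$$\langle T\rangle=0,\qquad\langle T^2\rangle=1,\qquad\langle TZ\rangle\ge\frac{K^2}{2m},$$
$$\langle Z^2\rangle=O(m^{-2}),\qquad\langle T^8\rangle=O(\ln^8m).$$

*Proof.* Orthogonality of the $B_\alpha$ gives the first two identities. It also gives $\langle TZ\rangle=\lambda^2\sqrt r$, to which (9) applies, and
$$\langle Z^2\rangle\le2h^2+\lambda^2\operatorname{Tr}Q^2\le2h^2+rh^4=O(m^{-2}).$$

For the last bound, use $I\otimes I+\sum_\alpha P_\alpha\otimes\overline{P_\alpha}=m\sum_{a,b}|aa\rangle\langle bb|$. The block of $\lambda\sqrt r\,T$ with labels $u_1=sc$ and $u_2$ is then $mY^*Y-I$, where
$$Y=\sum_as_aY_a,\qquad Y_a=V_a\otimes\overline{\textstyle\sum_b(cu_2^*)_{ab}V_b}.$$
By (7), $\Theta$ maps every rank-one projection to an operator of norm at most $3CL/m$. Hence $\|Y_a\|\le3CL/m$.

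We use the matrix Rademacher inequality [20]: for $d_1\times d_2$ matrices $Y_a$ and independent uniform signs $s_a$,
$$\Pr\Big[\big\|\textstyle\sum_as_aY_a\big\|\ge z\Big]\le(d_1+d_2)\exp\Big(-\dfrac{z^2}{2\sum_a\|Y_a\|^2}\Big).$$
Conditioning on $c$ and $u_2$, it gives
$$\Pr[m\|Y\|^2\ge z]\le2n^2e^{-z/(18C^2L^2)}.$$
Integrating this tail and using $\lambda\sqrt r\ge1$ proves the claim. □

### D. Proof of Theorem 3

Put $\gamma=1/(64C^2\ln^2K)$. Fix $K$ so large that
$$2/\sqrt L\le\gamma^2/32 .$$
This is possible because $\sqrt L$ grows faster than $\ln^4K$.

For small $\varepsilon$, choose a power of two $m$ with $\varepsilon/8<h\le\varepsilon/4$. Lemma 4 then gives $\langle TZ\rangle\ge\gamma\varepsilon$. Define $p$ and $q=1-p$ by
$$p/q=e^\varepsilon(1-h/\sqrt L).$$
For small $\varepsilon$, we have $q(1+h)\le p$ and $p-q\ge\frac\varepsilon2(1-1/\sqrt L)$.

The mechanism $\mathcal M$ acts on $\mathbb C^2\otimes\mathbb C^n$. It measures the qubit and obtains a bit $b$.

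- With probability $p$, it outputs the flag $f=b$ and the state $\sigma_0$.
- With probability $q$, it outputs the flag $f=1-b$ and applies $\mathcal N$ to the second factor.

By (8), for every input and either flag, the output block lies between $q(1-h/\sqrt L)\sigma_0$ and $p\sigma_0$. The ratio of these bounds is $e^\varepsilon$. So $\mathcal M$ and its conjugate $\overline{\mathcal M}$ are $\varepsilon$-private. Their input dimension is $2Km^2=O(\varepsilon^{-2})$.

Group the registers into $N=\lfloor k/2\rfloor$ pairs, ignoring any remaining register. In the database $\rho$, every bit is $0$ and each pair holds $\phi_n$. In $\rho'$, every bit is $1$ and the other factors are maximally mixed. On each output pair, measure
$$O=(-1)^{f_1}+(-1)^{f_2}+\gamma\,\mathbf 1[f_1=f_2=1]\,T .$$

Under $\rho$, the flags $(1,1)$ have probability $q^2$ and leave the state $\sigma_0^{\otimes2}(I+Z)$. Under $\rho'$, they have probability $p^2$ and leave $\sigma_0^{\otimes2}$. Put $v=2+\gamma^2/4$. The two means of $O$ differ by
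$$4(p-q)+\gamma q^2\langle TZ\rangle\ge\varepsilon\big(v-\gamma^2/32-o(1)\big). \tag{11}$$

By Lemma 4 and Cauchy–Schwarz,
$$\langle TZ\rangle\to0,\qquad\langle T^2Z\rangle\to0,\qquad\langle T^4(I+Z)\rangle=O(\ln^4m).$$
Since $p,q\to1/2$, the variance of $O$ tends to $v$ under both databases. Its fourth moment is $O(\ln^4m)=o(N)$, because $N\asymp m^2$.

The $N$ outcomes are independent and identically distributed under each database. By Lyapunov's theorem, their sum, centred and divided by $\sqrt{Nv}$, converges to a standard normal variable in both cases. By (11), the squared distance between the two rescaled means is at least
$$N\varepsilon^2\big(v-\gamma^2/16-o(1)\big).$$
Its lower limit exceeds $\mu_1^2$, where $\mu_1=\mu\sqrt{1+\gamma^2/16}$.

Accept when the sum exceeds its mean under $\rho'$ by $(t/\mu_1+\mu_1/2)\sqrt{Nv}$. The acceptance probability under $\rho'$ tends to $F(-\mu_1/2-t/\mu_1)$. Under $\rho$, its lower limit is at least $F(\mu_1/2-t/\mu_1)$. Hence $\liminf\delta_{\mathcal V}(t)\ge g_{\mu_1}(t)$, and we take $1+c_0=\sqrt{1+\gamma^2/16}$. □

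### E. Proof of Proposition 2

Take $K=6$ and $D=n=6m^2$. In the definition of $\mathcal N$, let $u$ instead be uniform over the $m^2$ Pauli matrices. The map is still a quantum operation, and (8), (9) and (10) remain valid.

Put $a=\varepsilon/(3h)$, so that $a^2$ is a constant multiple of $D\varepsilon^2$. For suitable $C_1,c_1$, the stated range of $\varepsilon$ ensures $\varepsilon\le a^2\le1$. Define
$$\mathcal N_a(\beta)=(1-a)\sigma_0+a\,\mathcal N(\beta).$$
Its outputs lie between $(1-\varepsilon/3)\sigma_0$ and $(1+\varepsilon/3)\sigma_0$, so it is $\varepsilon$-private.

Let $\mathcal V=\mathcal N_a\otimes\overline{\mathcal N_a}$. Test whether the two labels agree and the two quantum outputs pass the projection $\phi_n$. On $\sigma_0^{\otimes2}$, this event has probability $p_0=m^{-2}n^{-2}=6/D^3$. For the maximally mixed database, its probability is at most $p_0e^\varepsilon$.

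For the database $\phi_n$, use (10), with the first two terms multiplied by $a$ and the last by $a^2$. We have $uP_\alpha u^*=\pm P_\alpha$, and these signs are orthonormal functions of $u$ with mean zero. The probability of the event is therefore
$$p_0\Big(1+a^2\sum_\alpha Q_{\alpha\alpha}^2\Big)\ge p_0(1+a^2r\lambda^2)\ge p_0(1+25a^2).$$
For $t\le a^2$, it follows that
$$\delta_{\mathcal V}(t)\ge p_0(1+25a^2-e^{2a^2})\ge p_0a^2 .$$
Decreasing $c_1$ if necessary completes the proof. □

## VI. Discussions and Conclusion

For locally private mechanisms with $k\varepsilon^2$ of constant order, entanglement in the database gives no asymptotic advantage when $D=o(\varepsilon^{-2})$. It can give a constant advantage at input dimension $O(\varepsilon^{-2})$. The first statement comes from a separable approximation of the whole view. It holds although the individual mechanisms may preserve entanglement.

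### A. Related Work

Hirche, Rouzé and Stilck França [5] identified a gap in the proof of Theorem 5 of [1] and proved a weaker bound. Nuradha et al. [6] established the full statement for product inputs, with $1-\prod_i(1-\delta_i)$ in place of $\sum_i\delta_i$. Alabi and Nuradha [7] proved advanced composition against joint measurements for pure privacy and product inputs. We do not use these results, and we have not optimised the dependence of Theorem 2 on $\delta$.

Compared with [8], Theorem 2 enlarges the dimension range from $O(1/\varepsilon)$ to a small multiple of $1/\varepsilon^2$. It also replaces linear growth by the optimal classical curve and permits adaptive queries. On the other hand, [8] gives a pure guarantee for every $k$, which our theorem does not. Our additive term grows exponentially with $k\varepsilon^2$.

Guan and Qin [9] study entangled databases in which neighbours differ by an operation on one register. Wang, Sadeghi and Shi [11] consider entangled inputs under local measurements. Li, Guan and Ying [10] study privacy in the presence of a reference system, which our adversary does not hold.

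Several ingredients come from earlier work. The uniform measurement in Lemma 2(a) is also the starting point of [8], and its variance calculation is that of classical shadows [15]. Building a separable approximation by measuring and conditioning follows Brandão and Harrow [14]. Pairing a random channel with its conjugate on a maximally entangled input comes from the counterexamples to additivity [17], [18], [19], as does the purity estimate behind (9). The new steps are the cancellation in the potential $P_j$ and the combination of a one-sided channel with randomised response.

### B. Topics for Future Research

Theorem 3 gives a constant excess over the classical bound. It does not determine how the worst-case loss grows as $D\varepsilon^2\to\infty$, and its mechanisms have large outputs, so sharpness in case (b) remains open. The exact size of the additive term is also unknown, since Proposition 2 and inequality (6) differ by polynomial factors. Finally, our proof uses classical queries and a fixed order of registers. It would be interesting to know whether the same threshold holds without these restrictions.
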